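# Minimax Regret of Average-Reward Unichain MDPs with Arbitrarily Many States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for average-reward Markov Decision Processes (MDPs) usually grow with the number of states, or rely on function approximation and become linear in the horizon $T$ when the approximation is inexact. Ganesh and Aggarwal described unichain MDPs by two constants: the time $C_{\rm hit}$ to enter the recurrent class and the random target time $C_{\rm tar}$ within it. We show that these constants determine the minimax regret by themselves, with no bound on the number of states and no approximation assumption. If there are $A$ actions and the constants hold for all deterministic policies, the minimax regret in terms of $C=C_{\rm hit}+C_{\rm tar}$ is $\min\{T,\sqrt{A^{C}T}\}$, up to factors polynomial in $C$, $A$ and $\log T$. For fixed $C_{\rm hit}$, a $\sqrt T$ rate with a polynomial prefactor is possible exactly when $C_{\rm hit}\le A/(A-1)$. We also remove the unichain assumption: if the constants hold for just one optimal policy, the minimax regret is $\min\{T,\sqrt{A^{C_{\rm hit}+2C_{\rm tar}}T}\}$. The main tool is a new inequality for the random target time.

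## 1 Introduction

In average-reward reinforcement learning, an agent acts along one uninterrupted trajectory. Its regret is the reward lost over $T$ steps relative to the best long-run policy. The optimal regret for tabular problems grows with the square root of the number of states. Function approximation is the usual way to remove this dependence.

Ganesh and Aggarwal [1] took that route for unichain MDPs, which allow transient states and periodicity. Under regularity conditions on the actor and critic, their algorithm NAC-B has expected regret
$$\tilde O\Big(T(\sqrt{\epsilon_{\rm bias}}+\sqrt{\epsilon_{\rm app}})+C^2C_{\rm tar}\sqrt T\Big),\qquad C=C_{\rm hit}+C_{\rm tar}.\tag{1}$$
Here $\epsilon_{\rm bias}$ and $\epsilon_{\rm app}$ are approximation errors, so the bound is sublinear only if both vanish. They left open the relaxation of the unichain assumption, noting that every weakly communicating MDP has an optimal policy that is unichain.

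This raises two questions. What regret do $C_{\rm hit}$ and $C_{\rm tar}$ allow when the state space is arbitrarily large and no accurate approximation is given? What changes when they are bounded only for an optimal policy? We answer both, with upper and lower bounds whose exponents match.

### 1.1 Related works

| Method | Regret | Independent of the number of states | Assumption |
|---|---|---|---|
| Tabular optimism [2, 3] | $\tilde O(\sqrt{\mathrm{span}\cdot\lvert\mathcal S\rvert AT})$ for large $T$ | No | Weakly communicating |
| Linear value iteration [4] | $\tilde O(\sqrt T)$ | Yes | Linear MDP |
| NAC-B [1] | Bound (1) | Yes | Unichain, actor and critic conditions |
| **Algorithm 1** | $\tilde O(C^{5/2}\sqrt{A^{C+1}T})$ | Yes | Unichain |
| **Algorithm 2** | $\tilde O(C\sqrt{A^{C_{\rm hit}+2C_{\rm tar}+1}T})$ | Yes | One optimal policy is unichain |

*Table 1: Regret bounds for average-reward MDPs. The exponents of $A$ in the last two rows are optimal in the sense of Corollary 1 and Theorem 2.*

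**Tabular Approaches:** UCRL2 [5] and the span-constrained methods REGAL and SCAL [6, 7] led to algorithms with optimal tabular regret [2, 3]. Algorithm 1 borrows their optimism, doubling episodes and span constraint. What is new is our analysis of how many states can matter.

**Unichain and Multichain Analyses:** Agrawal and Agrawal [8] assume that one state is recurrent under every policy, which we do not require. Lee and Ryu [9] extend tabular policy gradient methods to multichain MDPs. Both obtain bounds that depend on the number of states.

**Bounds without the Number of States:** In episodic problems, Chen, Pacchiano and Zhang [10] replace the state space by its reachable part. Planning methods [11, 12, 13] avoid the number of states by using a discount factor and a simulator. Their rates reflect a competition between branching and discounting, and our hard instances are related to their trees. In our setting there are no resets, and $C_{\rm hit}$ takes the place of the discount horizon.

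**Policy Search:** Azar, Lazaric and Brunskill [14] compete with a finite list of policies by interrupting any policy that earns less than expected. Algorithm 2 uses a similar test. It also draws candidates at random, as in bandits with many optimal arms [15]. Unlike an arm, a discarded candidate may be impossible to resume.

### 1.2 Main contributions

- **Minimax Regret for Unichain MDPs:** We determine the regret in terms of $C_{\rm hit}$, $C_{\rm tar}$, $A$ and $T$ (Theorem 1). The sum $C$ used in [1] is exactly the exponent of the effective number of states (Corollary 1).

- **A Sharp Threshold for Transient States:** For each fixed $C_{\rm hit}$, we find the best exponent of $T$ attainable with a polynomial prefactor. It equals $1/2$ exactly when $C_{\rm hit}\le A/(A-1)$ (Corollary 2).

- **No Approximation Terms:** For the policy classes of [1], both linear terms in (1) can be removed at the cost of a factor $\sqrt A$ (Corollary 3).

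- **Beyond the Unichain Assumption:** One unichain optimal policy suffices for $\sqrt T$ regret, whatever the other policies do. The exponent then becomes $C_{\rm hit}+2C_{\rm tar}$ (Theorem 2).

- **Technical Challenges:** Hunter [16] showed that one recurrent class has at most $2C_{\rm tar}+1$ states. We must control the union of the recurrent classes of all policies, for which his bound gives only the exponent $2C_{\rm tar}$. The sharp exponent needs an inequality that combines both constants (Lemma 1).

## 2 Problem Formulation and Preliminaries

An MDP consists of a finite state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, a reward function $r:\mathcal S\times\mathcal A\to[0,1]$ and a transition kernel $P$. The learner knows $\mathcal A$ and $T$, but not $\mathcal S$, its size, $r$ or $P$. It observes states and rewards along one trajectory from an arbitrary initial state.

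Write $\tau_F=\inf\{t\ge0:s_t\in F\}$. A stationary policy $\pi$ is *unichain* if its Markov chain has a single recurrent class $R^\pi$. It then has a unique stationary distribution $d^\pi$ and an average reward $J^\pi$. Following [1], define
$$C^\pi_{\rm hit}=\max_{s}\mathbb E^\pi_s[\tau_{R^\pi}],\qquad C^\pi_{\rm tar}=\sum_{s\in R^\pi}d^\pi(s)\,\mathbb E^\pi_y[\tau_s]\quad(y\in R^\pi).$$
The second quantity, also called Kemeny's constant, does not depend on $y$ [17, Chapter 2].

In all the MDPs we consider, the optimal average reward $J^*$ is independent of the initial state and is attained by a deterministic stationary policy [18]. The regret, and the minimax regret of a class $\mathcal C$ of MDPs, are
$$\mathrm{Reg}_T=\sum_{t=0}^{T-1}\big(J^*-r(s_t,a_t)\big),\qquad \mathfrak R_T(\mathcal C)=\inf_{\text{algorithms}}\ \sup_{\mathcal M\in\mathcal C,\ s_0}\mathbb E[\mathrm{Reg}_T].$$
The regret *against* a policy $\pi$ is defined with $J^\pi$ in place of $J^*$.

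Throughout, $h\ge1$ and $k\ge0$ denote bounds on the hitting and target times, and
$$C=h+k,\qquad n=2k+1,\qquad \gamma=1-1/h,$$
with $0^0=1$. Constants in $O(\cdot)$ are absolute. We write $f\approx g$ if the ratio of $f$ and $g$ is bounded in both directions by a fixed polynomial in $C$, $A$ and $\ln(2T)$.

## 3 Proposed Algorithms

**Unichain MDPs.** Let $N(s,a)$ be the number of plays of $(s,a)$ so far, and let $\hat P_{s,a}$ be the empirical distribution of its successors. With $\iota=2\ln(2T)$, define
$$Q_V(s,a)=\begin{cases}r(s,a)+\hat P_{s,a}V+C\sqrt{\iota/N(s,a)},&N(s,a)\ge1,\\ 1+C,&N(s,a)=0.\end{cases}$$

> **Algorithm 1: Optimism on the Visited States**
>
> **Input:** $T$ and $C$. Repeat the following steps until time $T$.
>
> 1. Maximize $g\le1$ over scalars $g$ and functions $V:\mathcal S\to[0,C]$, subject to $g+V(s)\le\max_aQ_V(s,a)$ for all $s$.
> 2. Hold $Q_V$ fixed and play $a_t\in\arg\max_aQ_V(s_t,a)$. Return to Step 1 when the count of the pair just played becomes one of $1,2,4,\dots$

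The constraints at unseen states hold automatically. We set $V=C$ there and store only visited states.

**Remark 1 (Computation).** Step 1 can be solved to accuracy $1/T$ in time polynomial in $T$, $A$ and $C$. For each $g\in\{0,1/T,\dots,1\}$, start from $V\equiv C$. While a constraint is violated by more than $1/T$, lower that $V(s)$ to $\max_aQ_V(s,a)-g$. By monotonicity, $V$ stays above every feasible solution, so a negative entry proves that $g$ is infeasible. Otherwise the process stops after at most $CT$ updates per visited state. Using the largest $g$ that passes adds at most $2$ to the regret bounds below.

**General MDPs.** Without the unichain assumption, an optimistic learner may meet new states forever. The second algorithm therefore builds no model. It tries random deterministic policies and slowly lowers the reward rate that it demands of them.

> **Algorithm 2: Random Policy Search with a Decreasing Target**
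>
> **Input:** $T$, a base policy $\mu$, a width $w$ and a step $\eta$. For trials $i=0,1,2,\dots$, until time $T$:
>
> 1. Set $g_i=1-i\eta$ and erase all stored actions.
> 2. At each state $s$, play the stored action. If there is none, draw one from $\mu(\cdot|s)$ and store it.
> 3. End the trial at the first $t\ge1$ for which its first $t$ rewards sum to less than $tg_i-w\sqrt t$.

## 4 Regret Guarantees

### 4.1 Assumptions

**Assumption 1.** Every deterministic stationary policy $\pi$ is unichain, with $C^\pi_{\rm hit}\le h$ and $C^\pi_{\rm tar}\le k$.

**Assumption 2.** Some optimal deterministic stationary policy $\pi^*$ is unichain, with $C^{\pi^*}_{\rm hit}\le h$ and $C^{\pi^*}_{\rm tar}\le k$.

We denote the corresponding classes of MDPs by $\mathcal U(h,k)$ and $\mathcal W(h,k)$.

**Comments on the assumptions:** Neither assumption limits $|\mathcal S|$ or excludes periodicity. Every finite unichain MDP satisfies Assumption 1 for some $h,k$. Every finite weakly communicating MDP satisfies Assumption 2 for some $h,k$.

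### 4.2 Main Results

Define
$$\Psi=\max_{\ell\in\{0,1,\dots,\lfloor C\rfloor\}}\ \min\Big\{T\gamma^\ell,\ \sqrt{T(A\gamma)^\ell}\Big\}.$$

**Theorem 1 (Main Result).**

*(a) On every MDP in $\mathcal U(h,k)$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}_T]=O\big(C^4A\sqrt{\ln(2T)}\;\Psi\big).$$

*(b) If $k\ge2+2h\ln(2h)$, then for every $T\ge1$,*
$$\mathfrak R_T(\mathcal U(h,k))\ge\frac{\Psi}{40(h+1)A^2}.$$

**Corollary 1.** *Let $\mathcal U(C)$ be the union of the classes $\mathcal U(h,k)$ with $h+k=C$. On this class, Algorithm 1 has expected regret $O(C^{5/2}\sqrt{A^{C+1}T\ln(2T)})$. For $C\ge30$,*
$$\mathfrak R_T(\mathcal U(C))\approx\min\big\{T,\sqrt{A^CT}\big\}.$$

**Corollary 2.** *Fix $h$ and $A$, and let*
$$\alpha=\begin{cases}1/2,&h\le A/(A-1),\\ \ln A/\ln(A/\gamma),&h>A/(A-1).\end{cases}$$
*For every $k$, Algorithm 1 has expected regret $O(C^4A\sqrt{\ln(2T)}\,T^\alpha)$ on $\mathcal U(h,k)$. No smaller exponent of $T$ is attainable with a prefactor polynomial in $k$ and $\ln T$.*

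For example, with four actions and $h=2$, the best exponent is $2/3$.

The bounded score assumption of [1] requires every policy in the class to give positive probability to every action. In that case the dependence on both constants is polynomial.

**Corollary 3.** *Let $\Pi$ be any class of full-support unichain policies with $C^\pi_{\rm hit}\le h$ and $C^\pi_{\rm tar}\le k$. Run one member of $\Pi$ for $\lceil2h\rceil\lceil\log_2T\rceil$ steps, then run Algorithm 1. The expected regret against every $\pi\in\Pi$ is $O\big(C(k+1)\sqrt{AT\ln(2T)}\big)$.*

This needs no condition on the Fisher matrix, the critic or smoothness. Unlike (1), it depends on the number of actions.

**Theorem 2 (Beyond Unichain MDPs).**

*(a) In any finite MDP, let $\pi^\circ$ be a deterministic unichain policy with $C^{\pi^\circ}_{\rm hit}\le h$ and $C^{\pi^\circ}_{\rm tar}\le k$. Suppose that $\mu(\pi^\circ(s)|s)\ge1/\kappa$ for all $s$, where $\kappa\ge2$. Set*
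$$p=\tfrac14\kappa^{-(h+2k+1)},\qquad w=4C\sqrt{\ln(2T)},\qquad \eta=w\sqrt{p\ln(2T)/T}.$$
*Then Algorithm 2 has expected regret $O\big(C\sqrt{\kappa^{h+2k+1}T}\,\ln(2T)\big)$ against $\pi^\circ$. The uniform base policy always allows $\kappa=A$.*

*(b) If $\min\{h,k\}\ge3+2\log_A(4C)$, then*
$$\mathfrak R_T(\mathcal W(h,k))\approx\min\big\{T,\sqrt{A^{h+2k}T}\big\}.$$
*The lower bound holds even for communicating MDPs.*

We now outline the proof of Theorem 1. Complete proofs of all results are in the appendices.

**An inequality for the random target time.** In a Markov chain, the *distance* from a set $F$ to a state is the length of the shortest path of positive probability from $F$ to that state. This distance ignores how unlikely the path is. Nevertheless, expected times bound it.

**Lemma 1.** *Consider a finite irreducible chain with random target time $K$, and a nonempty set $F$ with $\max_x\mathbb E_x[\tau_F]\le h$. Every state is at distance at most $K+h$ from $F$.*

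The trees in Appendix D show that this is sharp up to an additive constant.

**Structure of unichain MDPs.** Fix a deterministic policy $\pi_0$ with recurrent class $R_0$. Let $\mathcal X$ be the set of states reachable from $R_0$ by some sequence of actions. For $s\in\mathcal X$, let $\mathrm{depth}(s)$ be the least number of steps needed to reach it with positive probability.

**Theorem 3.** *Under Assumption 1, the following statements hold.*

1. *From any state, and under any history-dependent policy, $\mathbb E[\tau_{R_0}]\le h$ and $\Pr(\tau_{R_0}>t)\le h\gamma^t$.*
2. *Every pair $(s,a)$ with $s\in\mathcal X$ has at most $n$ possible successors.*
3. *Every $s\in\mathcal X$ has $\mathrm{depth}(s)\le C$.*
4. *$\sum_{s\in\mathcal X}A^{-\mathrm{depth}(s)}\le n^2$. In particular, $|\mathcal X|\le n^2A^C$.*

Thus roughly $A^\ell$ states can lie at depth $\ell$, and any learner spends at most roughly $T\gamma^\ell$ steps there. These two quantities produce $\Psi$ through the next lemma.

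**Lemma 2.** *In any finite MDP, let $\pi^\circ$ be a possibly randomized unichain policy with $C^{\pi^\circ}_{\rm hit}+C^{\pi^\circ}_{\rm tar}\le C$. Let $\mathcal X$ be any set of states at which every action has at most $n$ successors, and let $U$ be the number of steps spent outside $\mathcal X$. The expected regret of Algorithm 1 against $\pi^\circ$ is at most*
$$8C\sqrt{n+\iota}\ \,\mathbb E\sum_{s\in\mathcal X,\,a}\sqrt{N_T(s,a)}+3C(1+\mathbb E U),$$
*where $N_T$ denotes the final counts.*

## 5 Conclusion

The hitting and target times determine the regret of unichain MDPs, however many states there are. They continue to do so when only one optimal policy is unichain. Our lower bounds show that the exponential dependence on these constants cannot be avoided without further assumptions.

The results have three limits. First, they concern $C_{\rm tar}$ as defined in [1], which can be much larger than a mixing time: independent uniform sampling of $N$ states mixes in one step and has $C_{\rm tar}=N-1$. Second, we have not determined the exact rates outside the parameter ranges of Theorems 1(b) and 2(b). Third, our algorithms are not policy gradient methods, so we do not settle whether NAC-B itself extends to weakly communicating MDPs.

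## A General Properties of Hitting and Target Times

### A.1 Value function bounds

Write $\mathrm{sp}(V)=\max V-\min V$. A bound of the following kind appears in [1].

**Lemma 3.** *Let $\pi$ be unichain, and let $V$ solve $J^\pi+V=r^\pi+P^\pi V$. Then $\mathrm{sp}(V)\le C^\pi_{\rm hit}+C^\pi_{\rm tar}$, and the span of $V$ on $R^\pi$ is at most $C^\pi_{\rm tar}$.*

*Proof.* Draw $Y\sim d^\pi$ independently of the chain. Optional stopping gives
$$V(s)-\mathbb E V(Y)=\mathbb E_s\sum_{t<\tau_Y}\big(r^\pi(s_t)-J^\pi\big)\in\big[-J^\pi\,\mathbb E_s\tau_Y,\ (1-J^\pi)\,\mathbb E_s\tau_Y\big].$$
The mean $\mathbb E_s\tau_Y$ equals $C^\pi_{\rm tar}$ on $R^\pi$ and is at most $C^\pi_{\rm hit}+C^\pi_{\rm tar}$ everywhere. ∎

### A.2 A formula for the random target time

Consider an irreducible chain on a finite set $R$, with stationary distribution $d$ and random target time $K$. For $s\ne y$, let $G_y(s)\ge1$ be the expected number of visits to $s$ before $\tau_y$, starting from $s$. We use three standard facts from [17, Chapter 2]. None requires reversibility or aperiodicity.

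- **(F1)** $G_y(s)=d(s)(\mathbb E_s\tau_y+\mathbb E_y\tau_s)$.
- **(F2)** The chain observed only during its visits to a nonempty set $B$ is irreducible, with stationary distribution $d(\cdot|B)$.
- **(F3)** Start from $d(\cdot|F)$ and stop just before the first return to $F$. The expected time spent in each state is proportional to its probability under $d$.

Summing (F1) over $s\ne y$ gives
$$K=\sum_{s\ne y}G_y(s)-\mathbb E_d\tau_y.\tag{2}$$
Counting the visits made before $\tau_y$ gives $\mathbb E_d\tau_y=\sum_{s\ne y}\Pr_d(\tau_s<\tau_y)G_y(s)$. Hence, for every $y$,
$$K=\sum_{s\ne y}G_y(s)\Pr\nolimits_d(\tau_y<\tau_s).\tag{3}$$
Now use $G_y(s)\ge1$ and average (3) uniformly over $y$. The two probabilities belonging to each unordered pair sum to one, so we recover Hunter's inequality [16]:
$$K\ge(|R|-1)/2.\tag{4}$$

### A.3 Proof of Lemma 1

Let $L_i$ be the set of states at distance $i$ from $F$, and let $m$ be the largest distance. The levels $L_0=F,L_1,\dots,L_m$ are nonempty. If each has at least two states, (4) gives $K\ge m$.

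Otherwise, let $L_j=\{y\}$ be the first level with one state. Put $B=L_0\cup\dots\cup L_j$ and $D=R\setminus B$. Then $|B|\ge2j+1$ and $|D|\ge m-j$. A transition raises the level by at most one, so $D$ can be entered only from $y$. We split the sum (3) between $B$ and $D$.

*States in $B$.* For $s\in B\setminus\{y\}$, observing the chain only on $B$ changes neither $G_y(s)$ nor the event $\{\tau_y<\tau_s\}$. Apply (3) and (4) to the observed chain. By (F2) and the inequality $d\ge d(B)\,d(\cdot|B)$,
$$\sum_{s\in B\setminus\{y\}}G_y(s)\Pr\nolimits_d(\tau_y<\tau_s)\ge d(B)\frac{|B|-1}2\ge d(B)\,j.$$

*States in $D$.* A chain started in $B$ visits no state of $D$ before $y$. A chain started in $D$ can do so only until it first leaves $D$. Since $F\subseteq B$, this takes at most $h$ steps in expectation. Therefore
$$\sum_{s\in D}G_y(s)\Pr\nolimits_d(\tau_y<\tau_s)\ge|D|-d(D)\,h.$$

Adding the two estimates yields
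$$K\ge m-d(D)(j+h).\tag{5}$$

It remains to bound $d(D)$. Let $f$ be the probability that the excursion in (F3) reaches $D$. Such an excursion first spends at least $j+1$ steps in $B$. Once it enters $D$, it lasts at most $h$ further steps in expectation. The expected times spent in $B$ and $D$ are thus at least $f(j+1)$ and at most $fh$, respectively.

By (F3), $(j+1)\,d(D)\le h\,d(B)$, which rearranges to $d(D)(j+1+h)\le h$. Substituting into (5) gives $K\ge m-h$. ∎

## B Proof of Theorem 3

By (4), the recurrent class of every deterministic policy has at most $n$ states.

**Part 1.** Given a deterministic policy $\pi$, change it to agree with $\pi_0$ on $R_0$. The new policy has recurrent class $R_0$, and the change does not affect $\tau_{R_0}$. Thus $u^\pi(s):=\mathbb E^\pi_s\tau_{R_0}\le h$.

Choose $\pi$ to maximize $\sum_su^\pi(s)$, and write $u=u^\pi$. Suppose that $1+P_{s,a}u>u(s)$ for some $s\notin R_0$ and some action $a$. Switching to $a$ at $s$ would then increase $u(s)$ and decrease no entry, contradicting maximality. Hence
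$$P_{s,a}u\le u(s)-1\le\gamma u(s)\qquad(s\notin R_0,\ a\in\mathcal A).$$
Under any policy, the first inequality gives $\mathbb E\tau_{R_0}\le u(s_0)\le h$. Since $u\ge1$ outside $R_0$, the second gives
$$\Pr(\tau_{R_0}>t)\le\mathbb E\big[u(s_t)\mathbf 1\{\tau_{R_0}>t\}\big]\le h\gamma^t.$$

The other parts use the following observation.

> **(∗)** Let $y\in R_0$. If a deterministic policy agrees with $\pi_0$ on $R_0\setminus\{y\}$, then $y$ is recurrent under it, and so is every state reachable from $y$.

Indeed, every state leads to $R_0$ by Part 1. From there the chain follows $\pi_0$ until it reaches $y$.

**Parts 2 and 3.** Let $s\in\mathcal X$ have depth $m$, and take a shortest path $y=x_0,x_1,\dots,x_m=s$ from $R_0$. Its states are distinct, and only $y$ belongs to $R_0$. Let $\pi$ take the path's actions at $x_0,\dots,x_{m-1}$, take an arbitrary action $a$ at $s$, and follow $\pi_0$ elsewhere.

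By (∗), $s$ and all successors of $(s,a)$ lie in $R^\pi$. This proves Part 2.

Next apply Lemma 1 to the chain on $R^\pi$, with $F=R^\pi\cap R_0$. Its hypothesis holds by Part 1, and $s$ is at distance $m$ from $F$. Thus $m\le k+h$, which proves Part 3.

**Part 4.** Choose $y$ uniformly from $R_0$. Keep $\pi_0$ on $R_0\setminus\{y\}$, and choose independent uniform actions at all other states. Call the resulting policy $\pi$.

Fix a state of depth $\ell$ and a shortest path to it. With probability at least $A^{-\ell}/n$, the path starts at $y$ and $\pi$ takes all of its actions. The state is then recurrent by (∗). Summing over states gives
$$\frac1n\sum_{s\in\mathcal X}A^{-\mathrm{depth}(s)}\le\mathbb E|R^\pi|\le n.\qquad∎$$

## C Proof of Theorem 1(a)

### C.1 Proof of Lemma 2

By Lemma 3, we may take the value function $V^\circ$ of $\pi^\circ$ to have range in $[0,C]$. Write $J^\circ=J^{\pi^\circ}$.

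**Concentration.** For each pair $(s,a)$, draw in advance a list of independent successors, one for each play. Call the list *bad* if, for some $N\le T$, the empirical distribution $\hat P$ of its first $N$ entries satisfies
$$(P_{s,a}-\hat P)V^\circ>C\sqrt{\iota/N},$$
or if $s\in\mathcal X$ and it satisfies
$$\|\hat P-P_{s,a}\|_{\rm TV}>\sqrt{(n+\iota)/N}.$$
For fixed $N$, each event has probability at most $e^{-2\iota}$ by Hoeffding's inequality. For the second event we also take a union bound over at most $2^n$ sets of successors. Hence a list is bad with probability at most $T^{-2}$.

Whether a pair is played at least once does not depend on its own list. Since at most $T$ pairs are played,
$$\Pr(\text{some played pair has a bad list})\le T^{-2}\sum_{s,a}\Pr\big((s,a)\text{ is played}\big)\le1/T.$$

**One-step regret.** Let $(g_t,V_t)$ be the solution in use at time $t$, and define $e_t$ by
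$$J^\circ-r(s_t,a_t)=P_{s_t,a_t}V_t-V_t(s_t)+e_t.\tag{6}$$
We always have $e_t\le1+C\le2C$.

Suppose that no played pair has a bad list. Then $Q_{V^\circ}(s,a)\ge r(s,a)+P_{s,a}V^\circ$ for every pair. So $(J^\circ,V^\circ)$ is feasible in Step 1, and $g_t\ge J^\circ$.

Consider the $i$-th play of a pair with $s_t\in\mathcal X$. If $i\ge2$, its count $N$ at the last planning step is at least $i/2$. The constraint at $s_t$ and the greedy choice of $a_t$ give
$$e_t\le C\sqrt{\iota/N}+(\hat P_{s_t,a_t}-P_{s_t,a_t})V_t\le2C\sqrt{2(n+\iota)/i}.$$
The final bound also holds for $i=1$, because $e_t\le2C$.

Let $\Sigma=\sum_{s\in\mathcal X,a}\sqrt{N_T(s,a)}$. Summing over time and adding the contribution of the failure event, we obtain
$$\mathbb E\sum_te_t\le4\sqrt2\,C\sqrt{n+\iota}\ \mathbb E\Sigma+2C\,\mathbb EU+2C.$$

**Telescoping.** The remaining term in (6) has the same expectation as $V_t(s_{t+1})-V_t(s_t)$. These differences sum to at most $C$ between consecutive planning steps. A pair played $N\ge1$ times causes at most $1+\log_2N\le2\sqrt N$ planning steps. There are therefore at most $1+2\Sigma+U$ planning steps in total. Adding $C(1+2\,\mathbb E\Sigma+\mathbb EU)$ proves the lemma. ∎

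### C.2 Counting the visits

Apply Lemma 2 to an optimal deterministic policy and the set $\mathcal X$ of Theorem 3. This set contains $R_0$ and is closed under all actions, so $\mathbb EU\le\mathbb E\tau_{R_0}\le h$.

Since the square root is subadditive, the steps before $\tau_{R_0}$ contribute at most $h$ to $\mathbb E\Sigma$. States of depth zero contribute at most $\sqrt{nAT}$.

For $\ell\ge1$, let $M_\ell$ count the visits to depth $\ell$ after $\tau_{R_0}$. Such a visit at time $t$ requires $s_{t-\ell+1},\dots,s_t$ to lie outside $R_0$. Part 1 of Theorem 3 therefore gives $\mathbb EM_\ell\le Th\gamma^{\ell-1}$.

By Part 4, at most $n^2A^{\ell+1}$ pairs lie at depth $\ell$. By the Cauchy–Schwarz inequality, their contribution to $\Sigma$ is at most $\min\{M_\ell,\sqrt{n^2A^{\ell+1}M_\ell}\}$. Jensen's inequality and Part 3 now give
$$\mathbb E\Sigma\le h+\sqrt{nAT}+\sum_{\ell=1}^{\lfloor C\rfloor}\min\Big\{hT\gamma^{\ell-1},\ nA\sqrt{hT(A\gamma)^{\ell-1}}\Big\}.$$
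Since $n\le2C$ and $\Psi\ge\sqrt T$, this is $O(C^{5/2}A\Psi)$. Lemma 2 completes the proof. ∎

## D Proof of Theorem 1(b)

### D.1 A bandit estimate

We use the averaging argument of [19]. There are $M\ge2$ arms with Bernoulli outcomes, and $\epsilon\le1/4$. In instance $i$, arm $i$ has mean $1/2+\epsilon$ and the others have mean $1/2$. In instance $0$, all means are $1/2$. Let $Z_i$ count the pulls of arm $i$, and suppose that at most $z$ pulls are made in total.

The divergence between the laws of the observations under instances $0$ and $i$ is at most $4\epsilon^2\mathbb E_0Z_i$. Pinsker's inequality gives $\mathbb E_iZ_i\le\mathbb E_0Z_i+z\sqrt{2\epsilon^2\mathbb E_0Z_i}$. Averaging over $i$ yields
$$\frac1M\sum_{i=1}^M\mathbb E_iZ_i\le\frac zM+\epsilon z^{3/2}\sqrt{2/M}.\tag{7}$$

### D.2 The instances

Fix an integer $\ell$ with $0\le\ell\le C-4$, taking $\ell=0$ if $\gamma=0$. The states are the nodes of a complete $A$-ary tree with levels $0,\dots,\ell$, together with two terminal states, *win* and *lose*, at level $\ell+1$. The reward is $1$ at *win* and $0$ elsewhere. The process starts at the root and moves as follows.

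- From the root, it always advances one level.
- From levels $1,\dots,\ell$, it advances with probability $\gamma$ and otherwise returns to the root.
- From a terminal state, it returns to the root.

Below level $\ell$, advancing leads to the child selected by the action. The $M=A^{\ell+1}$ state-action pairs at level $\ell$ are the arms. Advancing from one of them is a pull, and its outcome selects *win* or *lose*.

Every state other than the root moves to the root with probability at least $1/h$. So every policy is unichain and has $C^\pi_{\rm hit}\le h$.

A deterministic policy has $\ell+3$ recurrent states, and all of its cycles pass through the root. By (2),
$$C^\pi_{\rm tar}=\ell+2-\mathbb E_d\tau_{\rm root}.$$
If $\ell+2\le k$, this is at most $k$. Otherwise $N:=\ell+1\ge2h\ln(2h)$, and so $\gamma^N(h+N)\le e^{-N/h}(h+N)\le1$.

The return time $X$ to the root satisfies $\Pr(X>j)=\gamma^{j-1}$ for $1\le j\le N$, and $X\le N+1$. Its mean $L$ is at most $h+1$. Therefore, in the second case,
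$$\mathbb E_d\tau_{\rm root}=\frac{\mathbb E[X(X-1)]}{2L}=\frac1L\sum_{j=1}^Nj\gamma^{j-1}\ge\frac{h^2-h\gamma^N(h+N)}{h+1}\ge h-2.$$
This gives $C^\pi_{\rm tar}\le\ell+4-h\le k$. In both cases the instances belong to $\mathcal U(h,k)$.

### D.3 The regret

Let $Z$ count the visits to terminal states before time $T$, and put $\bar Z=T\gamma^\ell/L$. Only excursions starting by time $T-\ell-2$ contribute to $Z$, and all of these end by time $T$. By Wald's identity, their expected number is at most $T/L$. Hence $\mathbb EZ\le\bar Z$.

After each terminal visit the process restarts, so the expected number of later terminal visits is also at most $\bar Z$. It follows that $\mathbb EZ^2\le\bar Z+2\bar Z^2$. By Cauchy–Schwarz, $\mathbb EZ^{3/2}\le\bar Z\sqrt{1+2\bar Z}$.

In instance $i$, we have $TJ^*=(1/2+\epsilon)\bar Z$, while the learner earns $\mathbb EZ/2+\epsilon\,\mathbb E_iZ_i$ in expectation. Thus
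$$\mathbb E_i[\mathrm{Reg}_T]\ge\epsilon(\bar Z-\mathbb E_iZ_i).\tag{8}$$

The sequence of levels can be drawn in advance, independently of the learner and the instance. Condition on it, apply (7) with $z=Z$, and take expectations. This gives
$$\frac1M\sum_i\mathbb E_i[\mathrm{Reg}_T]\ge\epsilon\bar Z\Big(1-\frac1M-\epsilon\sqrt{2(1+2\bar Z)/M}\Big).$$
Choose $\epsilon=\frac1{10}\min\{1,\sqrt{M/\bar Z}\}$. The bracket is then at least $1/4$, so
$$\max_i\mathbb E_i[\mathrm{Reg}_T]\ge\tfrac1{40}\min\big\{\bar Z,\sqrt{M\bar Z}\big\}.\tag{9}$$

The right side is at least $\min\{T\gamma^\ell,\sqrt{T(A\gamma)^\ell}\}/(40(h+1))$. If $\ell^*$ attains the maximum in $\Psi$, take $\ell=\max\{\ell^*-4,0\}$. This loses at most a factor $A^2$ and proves the claim. ∎

## E Proofs of the Corollaries

**Corollary 1.** Theorem 3 gives $\Sigma\le\sqrt{|\mathcal X|AT}\le n\sqrt{A^{C+1}T}$. The upper bound follows from Lemma 2 and the trivial bound $\mathrm{Reg}_T\le T$.

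For the lower bound, choose $h=C/(4\ln C)$ and $k=C-h$. For $C\ge30$, we have $h\ge2$ and $k\ge2+C/2\ge2+2h\ln(2h)$, so Theorem 1(b) applies. Also $\gamma^C\ge4^{-C/h}\ge C^{-6}$. Taking $\ell=\lfloor C\rfloor$ gives
$$\Psi\ge C^{-6}A^{-1/2}\min\{T,\sqrt{A^CT}\}.\qquad∎$$

**Corollary 2.** The condition $h\le A/(A-1)$ is equivalent to $A\gamma\le1$. In that case $\Psi=\sqrt T$.

If $A\gamma>1$, the first term in the definition of $\Psi$ decreases with $\ell$ and the second increases. They meet at $\ell_0=\ln T/\ln(A/\gamma)\le\log_2T$, where both equal $T^\alpha$. Thus $\Psi\le T^\alpha$. If $k\ge\log_2T$, the choice $\ell=\lfloor\ell_0\rfloor$ gives $\Psi\ge T^\alpha/\sqrt A$.

Theorem 1(a) now gives the upper bound. Theorem 1(b), with $k=\lceil\log_2T\rceil$ and $T\to\infty$, rules out every smaller exponent. ∎

**Corollary 3.** All full-support policies have the same transition graph, and hence the same recurrent class $R$. This class is closed under every action, and $|R|\le n$ by (4).

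By Markov's inequality, each block of $\lceil2h\rceil$ initial steps reaches $R$ with probability at least $1/2$. The initial phase therefore ends in $R$ with probability at least $1-1/T$. On that event, Lemma 2 applies with $\mathcal X=R$, $U=0$ and $\Sigma\le\sqrt{nAT}$. The initial phase and the failure event add $O(h\ln(2T))$. ∎

## F Proof of Theorem 2

### F.1 Upper bound

Write $R=R^{\pi^\circ}$ and $J^\circ=J^{\pi^\circ}$. By (4), $|R|\le n$.

**Lemma 4.** *If $g_i\le J^\circ$, then, conditionally on the history before trial $i$, this trial lasts until time $T$ with probability at least $p$.*

*Proof.* We may draw the trial's entire policy $\pi$ at its start, with independent actions $\pi(s)\sim\mu(\cdot|s)$. Independently, draw a trajectory $(x_t)$ of $\pi^\circ$ from the current state. Couple the trial to this trajectory until the two policies first disagree.

Let $E$ be the event that $\tau_R\le\lceil h\rceil$ and that $\pi$ agrees with $\pi^\circ$ on $R\cup\{x_t:t<\tau_R\}$. On $E$, the trial follows $(x_t)$ throughout. By Jensen's inequality,
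$$\Pr(E)\ge\kappa^{-n}\,\mathbb E\big[\kappa^{-\tau_R}\mathbf 1\{\tau_R\le\lceil h\rceil\}\big]\ge\kappa^{-n}\big(\kappa^{-h}-\kappa^{-h-1}\big)\ge2p.$$

The event $E$ depends on the trajectory only up to $\tau_R$. Given $E$, the rest of the trajectory is therefore the chain of $\pi^\circ$ on $R$. On this set $J^\circ-r^{\pi^\circ}=P^{\pi^\circ}V^\circ-V^\circ$, and $V^\circ$ has span at most $k$ by Lemma 3.

Consequently, the sum of $J^\circ-r$ after $\tau_R$ is at most $k$ plus a martingale whose increments lie in intervals of length $k$. Apply the Azuma–Hoeffding inequality and a union bound over times up to $T$. With conditional probability at least $1/2$, for all $1\le t\le T$,
$$\sum_{u<t}\big(J^\circ-r^{\pi^\circ}(x_u)\big)\le\lceil h\rceil+k+k\sqrt{t\ln(2T)/2}\le w\sqrt t.$$
Since $g_i\le J^\circ$, the stopping rule is then never triggered. ∎

Let $I\le T-1$ be the index of the last trial, and let $t_i$ be the length of trial $i$. By the stopping rule, this trial earns at least $t_ig_i-(w+1)\sqrt{t_i}$. Since $g_i=g_{I+1}+(I+1-i)\eta$, the regret against $\pi^\circ$ is at most
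$$T(J^\circ-g_{I+1})+\sum_{i=0}^I\Big((w+1)\sqrt{t_i}-(I+1-i)\eta\,t_i\Big).$$
Using $a\sqrt t-bt\le a^2/(4b)$, we bound the sum by $(w+1)^2(1+\ln T)/(4\eta)$.

Let $Y$ count the trials started with a target at most $J^\circ$. Then $J^\circ-g_{I+1}\le(Y+1)\eta$, and Lemma 4 gives $\mathbb EY\le1/p$. The expected regret is therefore at most
$$\frac{2T\eta}p+\frac{(w+1)^2(1+\ln T)}{4\eta}=O\Big(w\sqrt{T\ln(2T)/p}\Big).$$
This proves part (a). Taking $\pi^\circ=\pi^*$ and uniform $\mu$ proves the upper bound in part (b). ∎

### F.2 Lower bound

Set
$$\rho=\lceil\log_A(4C)\rceil,\qquad u=\lfloor h\rfloor-2\rho\ge1,\qquad m=\lfloor2k\rfloor-2\ge2\rho.$$
Name one of the actions $0$. Call a word of actions *legal* if it does not contain $\rho$ consecutive zeros. By a union bound, at least half of the words of any given length up to $2C$ are legal.

**The instances.** There are three kinds of states.

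- *Address states* are the legal words of length less than $u$. The empty word, called *home*, is the initial state.
- *Loop states* are pairs $(x,v)$ of legal words with $|x|=u$ and $|v|<m$.
- *Terminal states* are $(x,\textit{win})$ and $(x,\textit{lose})$, for legal $x$ of length $u$.

The reward is $1$ at the *win* states and $0$ elsewhere.

At an address or loop state, the action is appended to the unfinished word. If the result is illegal, the process goes home. Completing an address $x$ leads to $(x,\emptyset)$. Completing a word $v$ of length $m$ pulls the arm $(x,v)$, whose outcome selects a terminal state of $x$. Both terminal states return to $(x,\emptyset)$.

Assign the arm means as in Appendix D.1. Every state can reach home and can be reached from home, so the MDP is communicating. Since $A^\rho\le4CA$, the number of arms satisfies
$$M\ge\frac{A^{u+m}}4\ge\frac{A^{h+2k}}{64C^2A^6}.$$
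The first inequality also gives $M\ge2$.

**Membership in $\mathcal W(h,k)$.** Let $(x^*,v^*)$ be the best arm. Define $\pi^*$ to play the next letter at each prefix of $x^*$, and at each loop state $(x^*,v)$ for which $v$ is a prefix of $v^*$. At all other states it plays $0$.

Repeatedly playing $0$ reaches home from any state within $2\rho$ steps. So $\pi^*$ reaches one of the designated prefix states within $2\rho$ steps, and it reaches the loop of $(x^*,v^*)$ within $u$ more. It is therefore unichain, with $C^{\pi^*}_{\rm hit}\le2\rho+u\le h$.

Its recurrent class has $m+2$ states, and it returns to $(x^*,\emptyset)$ every $m+1$ steps. By (2), $C^{\pi^*}_{\rm tar}=m+1-m/2\le k$. Under every policy, terminal visits are at least $m+1$ steps apart. Hence $\pi^*$ is optimal and $J^*=(1/2+\epsilon)/(m+1)$.

**The regret.** Every learner makes at most $\bar Z=T/(m+1)$ terminal visits before time $T$. Thus (8) holds, and (7) applies with $z=\bar Z$. The same choice of $\epsilon$ gives (9). Since $\bar Z\ge T/(2C)$,
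$$\mathfrak R_T(\mathcal W(h,k))\ge\frac1{40}\min\left\{\frac T{2C},\ \sqrt{\frac{A^{h+2k}\,T}{128\,C^3A^6}}\right\}.\qquad∎$$
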